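# The Label Cost of Convex Regularization in Semi-Supervised Max-Margin Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many labels can be saved by turning unlabeled data into a convex regularizer. We study linear classifiers with margin $\rho$ on data that form $k$ clusters. Supervised learning needs order $1/\rho^2$ labels, and max-margin graph cuts need order $k$. We prove that, in the worst case, the best convex regularizer needs $\sqrt{k}/\rho$ labels up to logarithmic factors, which is the geometric mean of the two. Quadratic regularizers, including manifold regularization on any graph, need $1/\rho^{2-o(1)}$ labels. The lower bounds are unconditional, and they hold even if the regularizer is designed with full knowledge of the unlabeled distribution.

## 1 INTRODUCTION

A max-margin classifier can use unlabeled data in several ways. Semi-supervised support vector machines (S3VMs) add a non-convex penalty to the supervised objective (Bennett & Demiriz, 1999). Manifold regularization adds a convex one (Belkin et al., 2006). The max-margin graph cuts of Kveton et al. (2010) work in two stages: they propagate labels by the harmonic function solution (Zhu et al., 2003), and then train an SVM on the result.

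Kveton et al. found that two stages often beat one, especially with linear and cubic kernels. They also gave a planar problem with two labels on which the Laplacian penalty has no effect on the linear decision boundary. Their example leaves open whether another graph, loss, or convex penalty would close the gap.

We show that none does, and we determine the size of the gap up to logarithmic factors. The best convex regularizer is the convex hull of the large-margin separators, and on a logarithmic scale it recovers half of the possible saving in labels. We prove two further results. First, quadratic regularizers recover almost none of the saving. Second, convex regularization can need exponentially more labels than graph cuts.

Section 2 defines the setting, and Section 3 states the results. Section 4 relates them to earlier work. Section 5 contains the proofs.

We write $[N]=\{1,\dots,N\}$, $e_j$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean or operator norm. The vector $w$ without coordinate $\sigma$ is $w_{-\sigma}$. The number of labeled examples is $m$, the margin is $\rho$, and $\Lambda=\lceil\log_2(1/\rho)\rceil$.

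## 2 CLUSTERED MAX-MARGIN PROBLEMS

Let $P$ be a finitely supported distribution on the unit ball of $\mathbb R^d$. Its data adjacency graph joins support points at distance at most $\rho$, with arbitrary positive weights. We call $P$ a *$(k,\rho,d)$-problem* if this graph has at most $k$ connected components.

A labeling $y$ of the support by $\pm1$ is *admissible* if some $w_y$ with $\|w_y\|\le1/\rho$ satisfies $y(x)\langle w_y,x\rangle\ge1$ on the support. Points with opposite labels are then at least $2\rho$ apart, so $y$ is constant on each component. The cluster assumption therefore holds exactly.

A learner knows $P$. It receives $m$ independent points $x_i\sim P$ with labels $y_i=y(x_i)$ and returns $w\in\mathbb R^d$. Its risk is
$$R(w)=P\big(y(x)\langle w,x\rangle\le0\big).$$
We compare three types of learners.

**Max-margin graph cuts** minimize $\ell^{\mathsf T}(L+\gamma_gI)\ell$ subject to $\ell=y$ on the labeled points, where $L$ is the graph Laplacian. They keep the vertices at which $|\ell|$ exceeds a threshold. Then they minimize $\gamma\|w\|^2$ plus the sum of hinge losses on these vertices, with labels $\operatorname{sgn}\ell$.

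**A convex learner** fixes a lower semicontinuous convex function $F:\mathbb R^m\times\mathbb R^d\to\mathbb R\cup\{\infty\}$ and returns the least-norm solution of
$$\min_w\ F\big(y_1\langle w,x_1\rangle,\dots,y_m\langle w,x_m\rangle,\ w\big).\tag{1}$$
The minimum must be finite and attained for every sample from an admissible labeling. The function $F$ may depend on $P$ and $m$ in any way, and it need not be efficiently computable. This covers any convex margin loss with any convex penalty or constraint built from unlabeled data, such as Laplacian, $p$-Laplacian, total variation, and $\ell_1$ penalties.

**A quadratic learner** fixes a matrix $K$, which may depend on $P$ and $m$, and returns a vector in the span of $Kx_1,\dots,Kx_m$ by any rule. By the representer theorem, this covers any loss with a positive definite penalty $w^{\mathsf T}Qw$, where $K=Q^{-1}$. Manifold regularization on any graph is the case $Q=\gamma I+\gamma_uX^{\mathsf T}LX$, where the rows of $X$ are the support points.

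The *label complexity* of a type at accuracy $\epsilon$ is the least $m_0$ with the following property. Every $(k,\rho,d)$-problem has a learner of that type that uses $m\le m_0$ labels and achieves $\mathbb ER\le\epsilon$ for all admissible labelings. We denote the three complexities by $m_{\rm cut}$, $m_{\rm cvx}$, and $m_{\rm quad}$.

## 3 THE COST OF CONVEX REGULARIZATION

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Fix $0<\epsilon\le10^{-6}$, and let $\rho\le1/C$ and $C\Lambda^9\le k\le\min\{d,\rho^{-2}\}$. Then $m_{\rm cut}=\Theta(k)$, which is optimal among all learners, and*
$$\Omega\big(\Lambda^{-10}\min\{d,\sqrt k/\rho\}\big)\ \le\ m_{\rm cvx}\ \le\ O\big(\min\{d,\Lambda\sqrt k/\rho\}\big),$$
$$\Omega\big(\min\{d,\rho^{-2+o(1)}\}\big)\ \le\ m_{\rm quad}\ \le\ O\big(\min\{d,\rho^{-2}\}\big).$$
*The implied constants depend only on $\epsilon$, and the $o(1)$ term is $O(1/\log\Lambda)$.*

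In high dimension and with polylogarithmically many clusters, the exponents of $1/\rho$ are thus $0$, $1$, and $2$. Tuning on a validation set does not change them. For losses that are nonincreasing in the margin, such as the hinge loss, an oracle that picks the best of $G$ convex programs gains at most a factor $G^5\Lambda^{O(1)}$ over our lower bound (Proposition 3b).

The gap is largest when there are very few clusters.

**Theorem 2.** *For every large $d$, there is a $(k,d^{-3},d)$-problem with $k=O(\log d)$ on which every convex learner needs $\Omega(d/\log^2d)$ labels to reach accuracy $10^{-6}$. Max-margin graph cuts need $O(\log d)$ labels.*

The dependence on $k$ is never worse than exponential. There are at most $2^k$ admissible labelings, so an SVM restricted to the span of their separators needs $O(2^k)$ labels.

The lower bounds rely on a restricted function class. If the support is linearly independent, as it is in the feature space of an RBF kernel, every function that is constant on components is linear. A hard Laplacian constraint then needs only $O(k)$ labels. This agrees with the observation of Kveton et al. (2010) that their method and manifold regularization behave alike with RBF kernels.

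## 4 EXISTING WORK

### 4.1 SEMI-SUPERVISED SVMS AND GRAPH CUTS

It is well known that about one label per cluster suffices under the cluster assumption (Rigollet, 2007; Balcan & Blum, 2010). Urner et al. (2011) analyzed the training of a restricted classifier on inferred labels. Our bound on $m_{\rm cut}$ follows from these ideas and is included only as a baseline.

### 4.2 MANIFOLD REGULARIZATION

Graph and manifold regularizers save many labels when the function class is rich (Johnson & Zhang, 2007; Niyogi, 2013; Oberman, 2026). The closest negative results are the example of Kveton et al. (2010) and a theorem of Mey et al. (2019). The latter shows that, in a square-loss setting, convex penalties improve the dependence on $\epsilon$ by at most logarithms and a factor that depends on the pseudo-dimensions. That factor may be large, so the result does not separate convex penalties from other semi-supervised methods. We fix $\epsilon$ and determine the dependence on dimension, margin, and the number of clusters.

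### 4.3 LIMITS OF KERNEL AND CONVEX METHODS

Lower bounds for kernel methods often count the targets that one subspace can approximate (Warmuth & Vishwanathan, 2005; Kamath et al., 2020). Our bound on $m_{\rm quad}$ ends with this argument. The new part is a clustered distribution for which it works under the zero-one loss at a nearly optimal margin. Kamath et al. also note that $\ell_1$ regularization learns every finite class optimally if the features can be chosen freely. Theorem 2 shows that no convex regularizer does so when the features are prescribed.

Convex losses are known to fail under label noise (Long & Servedio, 2010; Diakonikolas et al., 2020), whereas our labels are noiseless. Regularization by a convex hull follows Chandrasekaran et al. (2012). Lecué and Mendelson (2017) used rare large entries of a measurement matrix to defeat $\ell_1$ minimization. We use similar spikes, with an exchange argument (Lemma 5) that applies to all convex programs at once.

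## 5 THEORETICAL ANALYSIS

Theorem 1 follows from Propositions 1–4. Throughout, $\Lambda$ exceeds a sufficiently large absolute constant.

### 5.1 UPPER BOUNDS

The hard-margin SVM is both a convex and a quadratic learner, and it needs $O(\min\{d,\rho^{-2}\})$ labels (Vapnik, 1998). Two upper bounds remain.

**Proposition 1.** *With suitable parameters, max-margin graph cuts satisfy $\mathbb ER\le k/(em)$. If $k\le\min\{d,\rho^{-2}\}$, every learner needs $\Omega(k)$ labels on some problem.*

**Proof:** Use the threshold $1/2$, a small $\gamma_g>0$, and $0<\gamma<\rho^2$. The solution $\ell$ vanishes on components without a labeled point. On the other components, it tends to the true label as $\gamma_g\to0$. The second stage therefore keeps exactly the labeled components, with correct labels.

Its objective at $w_y$ is less than 1. So every hinge loss at the optimum is less than 1, and all kept points are classified correctly. If the components have masses $p_c$, then $\mathbb ER\le\sum_cp_c(1-p_c)^m\le k/(em)$.

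For the lower bound, let $P$ be uniform on $e_1,\dots,e_k$. All labelings are admissible. Under a random labeling, every learner with $m\le k/2$ has expected risk at least $1/4$. ∎

**Proposition 2.** *Choose one separator $w_y$ for each admissible labeling, and let $\mathcal K$ be their convex hull. For every integer $D\ge1$, minimizing the hinge loss over $\mathcal K$ gives*
$$\mathbb ER\le\frac{4}{\rho m}\sqrt{2k\Big(\frac{2m}D+8\ln(2m)\Big)}+\sqrt{\frac{D\ln(9/\rho)}{2m}}.$$

**Proof:** The minimizer $\hat w$ has zero hinge loss. Let $\Pi$ project onto the top $D$ eigenvectors of $\mathbb Exx^{\mathsf T}$, with $\Pi=I$ if $D\ge d$. Put $\tilde x=(I-\Pi)x$. The trace of $\mathbb Exx^{\mathsf T}$ is at most 1, so $\|\mathbb E\tilde x\tilde x^{\mathsf T}\|\le1/D$.

Let $\mathcal U$ be a $1/4$-net of the ball of radius $1/\rho$ in the range of $\Pi$, with $|\mathcal U|\le(9/\rho)^D$. Let $\phi$ equal 1 below $1/4$, equal 0 above $3/4$, and be linear in between. For $u\in\mathcal U$ and $v\in\mathcal K$, define
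$$g_{u,v}(x)=\phi\big(y(x)(\langle u,x\rangle+\langle v,\tilde x\rangle)\big),\qquad Z_u=\sup_{v\in\mathcal K}\Big(\mathbb Eg_{u,v}-\frac1m\sum_ig_{u,v}(x_i)\Big).$$
If $v=\hat w$ and $u$ is closest to $\Pi\hat w$, then $g_{u,v}$ vanishes on the sample and equals 1 wherever $\hat w$ errs. Hence $R(\hat w)\le\max_uZ_u$. Each $Z_u$ has bounded differences $1/m$, so
$$\mathbb ER\le\max_u\mathbb EZ_u+\sqrt{\ln|\mathcal U|/(2m)}.$$

Let $\varepsilon_i$ be independent uniform signs, and let $\Gamma=\mathbb E\|\sum_i\tilde x_i\tilde x_i^{\mathsf T}\|$. Symmetrization, contraction, and Massart's lemma for the at most $2^k$ vertices of $\mathcal K$ give
$$\mathbb EZ_u\le\frac4m\,\mathbb E\max_{v\in\mathcal K}\sum_i\varepsilon_i\langle v,\tilde x_i\rangle\le\frac{4\sqrt{2k\Gamma}}{\rho m}.$$

Symmetric $n\times n$ matrices satisfy $\mathbb E\|\sum_i\varepsilon_iB_i\|\le(2\ln(2n)\|\sum_iB_i^2\|)^{1/2}$ (Tropp, 2015). We symmetrize and apply this to $B_i=\tilde x_i\tilde x_i^{\mathsf T}$ on the span of the $\tilde x_i$, where $n\le m$ and $B_i^2\preceq B_i$. The result is $\Gamma\le m/D+2\sqrt{2\Gamma\ln(2m)}$, and therefore $\Gamma\le2m/D+8\ln(2m)$. ∎

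For $k\le\rho^{-2}$, the choice $D=\lceil\sqrt k/\rho\rceil$ gives $m_{\rm cvx}=O(\Lambda\sqrt k/\rho)$.

### 5.2 TOOLS FOR THE LOWER BOUNDS

Call a family of random signs *$\lambda$-biased* if the product of any one to four distinct members has mean at most $\lambda$ in absolute value. The next two lemmas are standard (Naor & Naor, 1993; Berger, 1997).

**Lemma 1.** *Let $N\ge2$ and $k_0\ge12\lambda^{-2}\ln N$. There are functions $h_1,\dots,h_N:[k_0]\to\{\pm1\}$ such that, for every $\sigma$ and uniform $c\in[k_0]$, the signs $h_\sigma(c)h_j(c)$, $j\ne\sigma$, are $\lambda$-biased.*

**Proof:** Each product in question is a product of two or four distinct $h_j$. Choose all values uniformly at random. By Hoeffding's inequality, the failure probability is at most $2N^4e^{-k_0\lambda^2/2}<1$. ∎

**Lemma 2.** *Let the signs $\psi_j$ be $\lambda$-biased, and let $v\neq0$ satisfy $\lambda\|v\|_1^4\le\|v\|^4/100$. Then $\sum_jv_j\psi_j\le-\|v\|/10$ with probability at least $1/40$.*

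**Proof:** Let $\|v\|=1$ and $Z=\sum_jv_j\psi_j$. Expanding the powers gives $|\mathbb EZ|\le0.01$, $|\mathbb EZ^2-1|\le0.01$, and $\mathbb EZ^4\le3.01$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge0.56$. Thus
$$0.27\le\mathbb E\max\{-Z,0\}\le0.1+\sqrt{1.01\Pr(Z\le-0.1)},$$
which implies the claim. ∎

**Lemma 3.** *Let $P_0$ be finitely supported in the unit ball, with its support split into at most $k$ groups. Consider a set of target labelings that have margin $\rho$ and are constant on groups. For every $m_0$, there is a $(k,\rho,d)$-problem on which the targets are admissible, and on which every learner with $m\le m_0$ has at least half of its expected risk under $P_0$.*

**Proof:** Connect each group by adding finitely many points on segments between its members. This preserves all margins. Give the new points total mass $\mu$, where $(1-\mu)^{m_0+1}\ge1/2$. With probability at least $1/2$, the sample and the test point all come from $P_0$. ∎

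Unless stated otherwise, we set
$$\lambda=10^{-10}\Lambda^{-4},\qquad k_0=24\lambda^{-2}\Lambda=\Theta(\Lambda^9).$$
Lemma 1 then applies to all $2\le N\le4^\Lambda$.

### 5.3 EVERY CONVEX REGULARIZER FAILS

We build a distribution on which an accurate classifier must put almost all of its weight on one coordinate per block. If a convex program did this for most targets, a mixture of its solutions for cheap targets would be optimal for an expensive target. This will give a contradiction.

**Parameters.** Let $q\ge2$ be an integer with $q^4k_0\le k\le\min\{d,\rho^{-2}\}$. Set
$$\eta=\frac1{1200q\Lambda^2},\quad\delta=\frac\eta{20},\quad r=\Big\lfloor\frac k{q^4k_0}\Big\rfloor,\quad N=\Big\lfloor\min\Big\{\frac dr,\frac{\delta}{7\Lambda\rho\sqrt r}\Big\}\Big\rfloor,\quad M=\Big\lfloor\frac N{8q\Lambda}\Big\rfloor.$$
Since $d/r\ge q^4k_0$ and $1/(\rho\sqrt r)\ge q^2\sqrt{k_0}$, we have $8q\Lambda\le N\le2^\Lambda$. Hence $M\ge N/(16q\Lambda)$, and
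$$7\Lambda N\eta\le M/10,\qquad rM=\Omega\big(q^{-4}\Lambda^{-8.5}\min\{d,\sqrt k/\rho\}\big).\tag{2}$$

**Distribution.** Let $\zeta\in\{0,\dots,N\}$ satisfy $\Pr(\zeta\ge t)=1/(2t)$ for $t\in[N]$, and put $\xi=\delta+\zeta$. Then $\mathbb E\xi\le\Lambda$. For independent copies $\xi_j$, the Chernoff bound applied to $\sum_j\zeta_j/N$ gives
$$\Pr(\xi_1+\dots+\xi_N>7\Lambda N)\le2^{-6\Lambda}.\tag{3}$$

Reserve $r$ disjoint blocks of $N$ coordinates. To draw $x\sim P_0$, choose a block and an index $c\in[k_0]$ uniformly. This pair is the group of $x$. Draw $\xi_1,\dots,\xi_N$ conditioned on $\sum_j\xi_j\le7\Lambda N$. In the chosen block, coordinate $j$ of $x$ is
$$h_j(c)\,\xi_j/(7\Lambda N).$$
All other coordinates are zero, so $\|x\|\le1$.

A target labels each block by one of the $2N$ *local targets* $\pm h_j$. The unit vector with one entry $\pm1/\sqrt r$ per block separates it with margin $\delta/(7\Lambda N\sqrt r)\ge\rho$.

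Call $w\in\mathbb R^N$ *aligned* with $\pm h_\sigma$ if $\|w_{-\sigma}\|_1<\pm\eta w_\sigma$. A vector is aligned with at most one local target.

**Lemma 4.** *If the weights in a block are not aligned with its local target, then the risk conditioned on that block is at least $1/500$.*

**Proof:** By symmetry, let the local target be $h_\sigma$. Put $a=\|w_{-\sigma}\|_1$, so that $w_\sigma\le a/\eta$. If $a=0$, the risk is 1. Otherwise, first treat the $\xi_j$ as independent. The margin is a positive multiple of
$$w_\sigma\xi_\sigma+\sum_{j\ne\sigma}v_jh_\sigma(c)h_j(c),\qquad v_j=w_j\xi_j.\tag{4}$$

The indices $j\ne\sigma$ with $|w_j|\ge a/(2N)$ carry weight at least $a/2$. For each of them, $\lceil a/(2|w_j|)\rceil\le\min\{N,a/|w_j|\}$, and so $\Pr(|v_j|\ge a/2)\ge|w_j|/(2a)$. Therefore $\|v\|\ge a/2$ with probability at least $1-e^{-1/4}$. By Markov's inequality, $\|v\|_1\le50\Lambda a$ with probability at least $0.98$.

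Both events hold with probability at least $1/5$, and then $\|v\|_1\le100\Lambda\|v\|$. By Lemma 2, the sum in (4) is then at most $-a/20$ with probability at least $1/40$ over $c$. Independently, $\xi_\sigma=\delta$ with probability $1/2$, in which case $w_\sigma\xi_\sigma\le a/20$.

So (4) is nonpositive with probability at least $1/400$. By (3), conditioning changes this probability by at most $2^{-6\Lambda}$. ∎

**Strong convexity.** We may assume that $F$ is a convex function plus $\mu\|w\|^2$ for some $\mu>0$. Indeed, as $\mu\to0$, the unique solution of the penalized problem tends to the least-norm solution of (1). There are finitely many samples and support points, and correct classification is an open condition. So a small enough $\mu$ increases no risk.

**States.** Fix a block and the positions of the $m'$ sample points that fall in it. Also fix the local targets and sample points of all other blocks. A *state* $S$ specifies the rest: a local target $\tau=\pm h_\sigma$, and $m'$ points with indices $c_i$ and magnitudes $\xi_{ij}$.

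Let $w_S$ and $J_S$ be the solution and optimal value of (1), and let $\tilde w_S$ be the part of $w_S$ in the block. Up to the factor $1/(7\Lambda N)$, its margins on the $m'$ points are $A_S\tilde w_S$, where
$$(A_S)_{ij}=\tau(c_i)h_j(c_i)\xi_{ij}.$$
We use the following terms.

- $S$ is *regular* if $\sum_i\xi_{ij}\le7\Lambda N$ for all $j$, and $\sum_i\xi_{i\sigma}\le M/10$.
- $S$ is *good* if it is regular and $\tilde w_S$ is aligned with $\tau$.
- Column $j$ is a *spike* for row $i$ if $\xi_{ij}\ge M$ and $\sum_{i'\ne i}\xi_{i'j}\le M/10$.
- The *cost* $J(\tau)$ is the least $J_S$ over good states with local target $\tau$, or $\infty$ if there are none.

**Lemma 5.** *Let $S$ be a regular state with local target $\tau$. Let $\mathcal T$ be a nonempty set of other local targets, each of cost at most $J_S$. Then $S$ is not good in either of the following cases.*

*(a) Every row has a spike $j$ such that $\mathcal T$ contains both $h_j$ and $-h_j$.*

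*(b) $F$ is nonincreasing in each margin, and every row $i$ has a spike $j$ such that $\mathcal T$ contains the one of $\pm h_j$ that agrees with $\tau$ at $c_i$.*

**Proof:** For each member of $\mathcal T$, choose a good state $S'$ that attains its cost, and put
$$\Delta_{S'}=(A_S-A_{S'})\tilde w_{S'}\in\mathbb R^{m'}.$$
If $S'$ has local target $\pm h_j$, then $\tilde w_{S'}=t(\pm e_j+u)$ with $t>0$ and $\|u\|_1<\eta$. Suppose that $j$ is a spike for row $i$ of $S$. By regularity and (2), each of the four vectors
$$A_Su,\qquad A_{S'}u,\qquad A_{S'}e_j,\qquad A_Se_j-(A_S)_{ij}e_i$$
has $\ell_1$ norm at most $M/10$. Hence
$$\Delta_{S'}=t\big(\pm(A_S)_{ij}e_i+z\big),\qquad\|z\|_1\le0.4M<|(A_S)_{ij}|.\tag{5}$$

In case (a), take any $\alpha\ne0$ and a row $i$ that maximizes $|\alpha_i|$. Both signs are available in (5), so some $\Delta_{S'}$ has a positive inner product with $\alpha$. By the separation theorem, some convex combination $\sum\theta_{S'}\Delta_{S'}$ is zero.

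In case (b), the available leading coefficient in (5) is positive. The same argument works for all nonzero $\alpha\ge0$. By the minimax theorem, some convex combination is nonnegative in every coordinate. If $m'=0$, any convex combination serves in both cases.

Let $\bar w=\sum\theta_{S'}w_{S'}$, and let $\mathbf z_S(w)\in\mathbb R^m$ be the vector of all margins in state $S$. The examples outside the block are the same in all states. Therefore $\mathbf z_S(\bar w)=\sum\theta_{S'}\mathbf z_{S'}(w_{S'})$ in case (a), and the same holds with $\ge$ in case (b). In both cases,
$$J_S\le F(\mathbf z_S(\bar w),\bar w)\le\sum\theta_{S'}J_{S'}\le J_S.$$
So $\bar w$ is optimal for $S$, and $\bar w=w_S$. Because of the term $\mu\|w\|^2$, equality also forces $w_{S'}=\bar w$ whenever $\theta_{S'}>0$. Thus $\tilde w_S$ is aligned with a member of $\mathcal T$, and not with $\tau$. ∎

**Lemma 6.** *Fix the local target, the indices $c_i$, and sets $T_1,\dots,T_{m'}\subseteq[N]$ of size at least $N/q$. With probability at least $1-20\Lambda m'/M-2^{-\Lambda}$, the state is regular and each $T_i$ contains a spike for row $i$.*

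**Proof:** We may assume that $m'\le M/(20\Lambda)\le N$. By (3), treating all $\xi_{ij}$ as independent changes probabilities by at most $N2^{-6\Lambda}$. By (3) and Markov's inequality, regularity then fails with probability at most $N2^{-6\Lambda}+10\Lambda m'/M$.

A column is a spike for row $i$ with probability at least $\frac1{2M}\cdot\frac12$, independently across columns. So $T_i$ contains no such spike with probability at most $e^{-N/(4qM)}\le e^{-2\Lambda}$. Finally, $N(2\cdot2^{-6\Lambda}+e^{-2\Lambda})\le2^{-\Lambda}$. ∎

**Proposition 3.** *In each of the following cases, there is a $(k,\rho,d)$-problem on which the stated claim holds.*

*(a) If $q=2$ and $m\le rM/(100\Lambda)$, every convex learner has expected risk at least $10^{-4}$ for some admissible labeling.*

*(b) Let $q=100Gk_0$ and $m\le rM/(1000G\Lambda)$. For any $G$ convex learners that are nonincreasing in each margin, the least of their $G$ risks has expectation at least $10^{-4}$ for some admissible labeling.*

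**Proof:** Draw the local targets independently and uniformly, and draw the sample from $P_0$. Fix a block and condition as in the definition of states. The costs are then deterministic.

(a) Let $T$ contain the $\lceil N/2\rceil$ indices $j$ with the smallest values of $\max\{J(h_j),J(-h_j)\}$. For each $\sigma\notin T$, pick one of $\pm h_\sigma$ that attains this maximum and call it *expensive*. At least one fifth of the local targets are expensive.

A good state $S$ with an expensive target has $J_S\ge J(\pm h_j)$ for all $j\in T$. By Lemma 5a, such a state cannot have a spike in $T$ for every row. By Lemma 6, the block is therefore not aligned with probability at least
$$\tfrac15\big(1-20\Lambda m'/M-2^{-\Lambda}\big).$$
Since $\mathbb Em'=m/r$, the unconditional probability is at least $1/10$. This holds for every block, so Lemma 4 gives $\mathbb ER\ge1/5000$. Lemma 3 completes the proof.

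(b) Sort the $2N$ local targets by increasing cost. Call $\tau$ *late* if, for every $c$, at least $N/q$ earlier targets agree with $\tau$ at $c$. Each pair of an index $c$ and a sign excludes $\lceil N/q\rceil$ targets. So the fraction of targets that are not late is at most $2k_0/q$.

For a late $\tau$, let $\mathcal T$ be the set of earlier targets. Let $T_i$ contain the indices $j$ of those that agree with $\tau$ at $c_i$. By Lemmas 5b and 6, a given learner aligns a given block with probability at most
$$\frac{2k_0}q+\frac{20\Lambda m}{rM}+2^{-\Lambda}\le\frac1{20G},$$
where we used $2^{-\Lambda}\le\rho\le q^{-2}$. By Markov's inequality and a union bound, with probability at least $0.9$ none of the $G$ learners aligns more than half of the blocks. Lemmas 4 and 3 complete the proof. ∎

Part (a) and (2) give the lower bound on $m_{\rm cvx}$.

### 5.4 AN EXPONENTIAL GAP

Heavier tails allow a constant $\lambda$, at the price of a smaller margin.

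**Proof of Theorem 2:** We repeat Section 5.3 with $r=1$, $q=2$, $N=d$, $\Lambda=\lceil\log_2d\rceil$, $\lambda=10^{-20}$, and $k=k_0=\lceil12\lambda^{-2}\ln d\rceil$. Define $\eta$, $\delta$, $M$, and the $\xi_j$ as before. Coordinate $j$ of a point is now $h_j(c)\xi_j^2/(7\Lambda N)^2$. The margin is $\delta^2/(7\Lambda N)^2\ge d^{-3}$. In the definition of alignment, replace $\eta$ by $\eta^2$.

Regular states and spikes are still defined through the $\xi_{ij}$, so Lemma 6 is unchanged. In Lemma 5, the spike has size at least $M^2$, and each of the four error vectors has $\ell_1$ norm at most $M^2/100$. So that lemma also holds.

For Lemma 4, put $a=\sum_{j\ne\sigma}|w_j|^{1/2}$ and $v_j=w_j\xi_j^2$. If $w$ is not aligned with $h_\sigma$, then $w_\sigma\delta^2\le a^2/400$. The earlier argument, applied to the weights $|w_j|^{1/2}$, gives $\|v\|\ge a^2/4$ with probability at least $1-e^{-1/4}$. Since $\Pr(\zeta>t)\le1/(2t)$ for all $t>0$,
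$$\mathbb E\min\{|w_j|\zeta_j^2,(50a)^2\}\le50a|w_j|^{1/2}.$$
Summing over $j\ne\sigma$ and using Markov's inequality, we get $\sum_{j\ne\sigma}|w_j|\zeta_j^2<2500a^2$ with probability at least $0.98$. In that case, $\|v\|_1\le5001a^2$.

On both events, Lemma 2 applies, and the sum in (4) is at most $-a^2/40$ with probability at least $1/40$. This proves Lemma 4 for the new distribution.

The proof of Proposition 3a now shows that more than $M/(100\Lambda)=\Omega(d/\log^2d)$ labels are needed. The claim about graph cuts is Proposition 1. ∎

### 5.5 EVERY QUADRATIC REGULARIZER FAILS

Here we need $N$ targets with margin close to $N^{-1/2}$, so large spikes are not affordable. We use strongly correlated coordinates instead. Let
$$p=\lceil2\Lambda/\log_2\Lambda\rceil,\qquad N=\lfloor\min\{d,2^{-16p}\rho^{-2}\}\rfloor,$$
with $\lambda$ and $k_0$ from Section 5.2. Since $N\le4^\Lambda\le\Lambda^p$,
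$$N\lambda^{p/4}\le2^{-p},\qquad(1+\lambda)^p\le2.\tag{6}$$

To draw a point, choose $c_1,\dots,c_p\in[k_0]$ and $i\in[p]$ independently and uniformly. For each $b\in\{\pm1\}^p$, let $\xi(b)=Z_b^{-2}$, where the $Z_b$ are independent standard normal variables. The point belongs to group $c_i$, and its coordinate $j\in[N]$ is
$$h_j(c_i)\,\xi\big(h_j(c_1),\dots,h_j(c_p)\big)\big/\big(2^{4p}\sqrt N\big).$$
Target $\sigma$ gives it the label $h_\sigma(c_i)$. The other $d-N$ coordinates are zero, and we ignore their weights.

**Lemma 7.** *If $|w_\sigma|\le\|w_{-\sigma}\|/100$, then the risk of $w$ for target $\sigma$ is at least $1/32000-o(1)$, uniformly as $p\to\infty$.*

**Proof:** The zero vector has risk 1, so we may scale $w$ to $\|w_{-\sigma}\|=1$. Define
$$\beta_j=\big(h_\sigma(c_t)h_j(c_t)\big)_{t\in[p]},\qquad u(b)=\sum_{j:\beta_j=b}w_j.$$
Note that $\beta_\sigma=\mathbf 1$. After relabeling the independent variables $\xi(b)$, the margin is a positive multiple of $\sum_bu(b)b_i\xi(b)$. Write $\chi_I(b)=\prod_{t\in I}b_t$.

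*Step 1: $u$ is often large.* The signs $\chi_{[p]}(\beta_j)$, $j\ne\sigma$, are $\lambda^p$-biased. Moreover, $\lambda^p\|w_{-\sigma}\|_1^4\le\lambda^pN^2\le1/100$. By Lemma 2, with probability at least $1/40$,
$$\|u\|_1\ge\Big|\sum_jw_j\chi_{[p]}(\beta_j)\Big|\ge0.09.\tag{7}$$

*Step 2: $u$ is not concentrated near $\pm\mathbf1$.* Let $B$ be the set of patterns in which one of the two signs occurs fewer than $p/200$ times. The entropy bound gives $|B|\le2e^{p/30}$. Split the expansion
$$\mathbb 1\{\beta=b\}=2^{-p}\sum_{I\subseteq[p]}\chi_I(b)\chi_I(\beta)=f_b(\beta)+g_b(\beta),$$
where $f_b$ contains the terms with $|I|\le p/4$. By Hoeffding's inequality, $|f_b|\le e^{-p/8}$. Put $H_b=\sum_{j\ne\sigma}w_jg_b(\beta_j)$. Then
$$u(b)=w_\sigma\mathbb 1\{b=\mathbf1\}-w_\sigma f_b(\mathbf1)+\sum_{b'}u(b')f_b(b')+H_b.\tag{8}$$

For $j\ne\sigma$, the law of $\beta_j$ has density at most $(1+\lambda)^p\le2$ with respect to the uniform law. Parseval's identity gives $\mathbb Eg_b(\beta_j)^2\le2\cdot2^{-p}$. For distinct $j,j'\ne\sigma$, independence of the $c_t$ gives
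$$|\mathbb E\chi_I(\beta_j)\chi_{I'}(\beta_{j'})|\le\lambda^{|I\cup I'|}.$$
The coefficients of $g_b$ have absolute sum at most 1, so $|\mathbb Eg_b(\beta_j)g_b(\beta_{j'})|\le\lambda^{p/4}$. By (6), $\mathbb EH_b^2\le3\cdot2^{-p}$.

It follows that $\max_{b\in B}|H_b|\le e^{-p/8}$, except with probability $3|B|2^{-p}e^{p/4}=o(1)$. When this event and (7) hold, (8) yields
$$|u(b)|\le\Big(\tfrac19\mathbb 1\{b=\mathbf1\}+13e^{-p/8}\Big)\|u\|_1\qquad(b\in B).$$
Consequently, for large $p$,
$$\sum_{b\in B}|u(b)|^{1/2}\le\Big(\tfrac13+4|B|e^{-p/16}\Big)\|u\|_1^{1/2}\le\tfrac12\sum_b|u(b)|^{1/2}.\tag{9}$$

*Step 3: such a $u$ makes errors.* Fix $c_1,\dots,c_p$ for which (7) and (9) hold. Let $a_i^\pm$ be the sum of $|u(b)|^{1/2}$ over the patterns with $\pm u(b)b_i>0$.

The variable $Z^{-2}$ has Laplace transform $e^{-\sqrt{2t}}$. So for $\nu_b\ge0$, the sum $\sum_b\nu_b\xi(b)$ is distributed as $(\sum_b\sqrt{\nu_b})^2Z^{-2}$. Given $i$, the margin is therefore distributed as a positive multiple of $(a_i^+/Z)^2-(a_i^-/Z')^2$, with independent standard normal $Z$ and $Z'$. It is nonpositive with probability
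$$\frac2\pi\arctan\frac{a_i^-}{a_i^+}\ge\frac{a_i^-}{2(a_i^++a_i^-)}.$$
The denominator on the right does not depend on $i$. Each $b\notin B$ contributes $|u(b)|^{1/2}$ to $a_i^-$ for at least $p/200$ values of $i$. By (9), the average error probability over $i$ is at least $1/800$. Finally, (7) and (9) hold with probability at least $1/40-o(1)$. ∎

**Proposition 4.** *Let $k\ge k_0$. There is a $(k,\rho,d)$-problem on which every quadratic learner with $m\le N/20002$ has expected risk at least $1/160000$ for some admissible labeling.*

**Proof:** Condition the distribution on $2^{-4p}\le\xi(b)\le2^{4p}$ for all $b$. This event fails with probability at most $2^{1-p}$. All points now lie in the unit ball, and $e_\sigma$ separates target $\sigma$ with margin $2^{-8p}/\sqrt N\ge\rho$.

By uniform convergence for halfspaces (Vapnik, 1998), some finite sample from this distribution approximates the risks of all $w$ for all $N$ targets arbitrarily well. Let $P_0$ be its empirical distribution. By Lemma 7, we may assume that every $w$ with risk below $1/40000$ for target $\sigma$ satisfies $w_\sigma^2>\|w\|^2/10001$.

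Fix the sample points. The first $N$ coordinates of the output lie in a subspace of dimension at most $m$ that does not depend on the target. Let $\Pi$ project onto this subspace. A risk below $1/40000$ for target $\sigma$ requires $\|\Pi e_\sigma\|^2>1/10001$.

Since $\sum_\sigma\|\Pi e_\sigma\|^2\le m$, at most $N/2$ targets meet this condition. The average risk over the targets is thus at least $1/80000$. Lemma 3 completes the proof. ∎

Since $2^{-16p}=\rho^{O(1/\log\Lambda)}$, this proves the lower bound on $m_{\rm quad}$ and completes Theorem 1. If an oracle chooses among $G$ matrices $K$, the same proof applies with $Gm$ in place of $m$.

## 6 CONCLUSIONS

The failure of manifold regularization that Kveton et al. (2010) observed extends to all convex regularizers of a restricted function class. Up to lower-order factors, the worst-case label complexity on $k$ clusters is $1/\rho^2$ for quadratic penalties, $\sqrt k/\rho$ for the best convex penalty, and $k$ when labels are propagated before the classifier is trained.

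The analysis has several limits. The lower bounds use specially built distributions and a small fixed accuracy, and we have not optimized constants or logarithms. The joint dependence on $\epsilon$, $k$, and $\rho$ remains open. Finally, the regularizer in Proposition 2 may have $2^k$ vertices, and we do not know whether one that is computable in polynomial time attains the same bound.
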